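# A short derivation of the robustness properties of covariance-based PLS regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares regression by the SIMPLS algorithm can be made robust by running it on a robust scatter matrix. Vanden Branden and Hubert derived the influence functions of the resulting weight vectors and slope. We give a short, self-contained proof of their formulas for any number of responses and components. As in their work, the model is elliptical, the scatter functional is affine equivariant, Fisher-consistent and has an influence function, and the largest singular value at each step is simple and positive. The proof consists of a rescaling, a system of two linear equations, and one differentiation of the normal equations. It needs no eigenvector perturbation theorem and no derivative of the Gram–Schmidt process. We also show that the breakdown value of the regression is at least the smaller of those of the location and scatter estimators, with implosion counted as breakdown. The equality stated by Vanden Branden and Hubert is false in general, and we give a counterexample.

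**Key words:** Partial Least Squares Regression, SIMPLS, Influence Function, Breakdown Value, Singular Vectors.

## 1 Introduction

Partial least squares (PLS) regression predicts $q$ responses from $p$ possibly collinear regressors. It fits the model
$$\mathbf y=\boldsymbol\beta_0+\mathcal B'\mathbf x+\mathbf e \tag{1}$$
by regressing $\mathbf y$ on $k$ uncorrelated linear combinations of $\mathbf x$. We write $\mathbf z=(\mathbf x',\mathbf y')'$ and $m=p+q$. Vectors are bold, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean or the spectral norm.

The SIMPLS algorithm [1] sees the data only through their mean and covariance matrix, so robust estimates can be substituted for both. The main result of Vanden Branden and Hubert [2] gives the influence functions [3] of the weight vectors and of the slope obtained in this way (Theorems 1, 3 and 4 of [2]). They are bounded whenever the influence function of the scatter estimator is.

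The proof in [2] extends an eigenvector perturbation lemma of Croux and Haesbroeck [4] to singular matrices and applies it to products of the deflated cross-covariance matrix with its transpose. It treats the first component separately. For the later ones it runs a second recursion, which differentiates each normalized Gram–Schmidt vector. The slope requires a further calculation.

This is the only proof we know of that covers several responses and a general scatter functional. For one response, derivatives of classical PLS have been obtained from its iterative or Krylov form [5–8]. Johnson and Rayens [9], of which we have seen only the abstract, apply classical perturbation theory to PLS with uncorrelated scores. Plug-in regression without dimension reduction is treated in [10].

In this paper we prove the formulas of [2], under no additional assumption, from three observations.

1. SIMPLS ignores the scale of the scatter matrix. After rescaling, contamination acts to first order as a matrix of rank at most one.
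2. In singular vector coordinates, the contaminated weight vectors satisfy exact $2\times2$ linear systems. Solving them proves existence and gives the formulas, for both weight vectors at once.
3. Deflation and the final regression are least squares problems of the same form. One identity differentiates both, so the second recursion disappears.

These tools are classical, and our contribution is the shorter route through them. Scale invariance is exploited in robust statistics in [11]. The $2\times2$ systems appear in differentiated form in [12], and their exact form is in the spirit of Wedin [13]. The derivative of a projector is due to Golub and Pereyra [14]. Everything we need for the influence functions is proved below.

We also revisit the breakdown theorem (Theorem 2 of [2]). It is stated there as an equality, although its proof addresses only the lower bound. We prove that bound in a few lines and show that equality can fail.

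Section 2 defines the estimators, Section 3 states their robustness properties, and Section 4 concludes. The result on the weight vectors and the proofs are in the Appendices.

## 2 The estimators

### 2.1 The SIMPLS recursion

Let $\Sigma$ be a positive definite $m\times m$ matrix with blocks $\Sigma_x,\Sigma_{xy},\Sigma_{yx},\Sigma_y$. Suppose that $R_{a-1}=[\mathbf r_1,\dots,\mathbf r_{a-1}]$ has been found, and put
$$N_a=\Sigma_xR_{a-1},\qquad N_a^+=(N_a'N_a)^{-1}N_a',\qquad P_a=I_p-N_aN_a^+, \tag{2}$$
with $P_1=I_p$. The weight vectors $\mathbf r_a$ and $\mathbf q_a$ are unit left and right singular vectors of $P_a\Sigma_{xy}$, forming a pair for its largest singular value. If $P_a\Sigma_{xy}=0$, the algorithm stops with the components found so far. Otherwise $P_a\mathbf r_a=\mathbf r_a$, so $\mathbf r_a'\Sigma_x\mathbf r_j=0$ for $j<a$. The columns of $R_a$ are therefore independent, and the inverse in (2) exists at the next step.

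This is the algorithm of [1, 2]. There one deflates successively by $I_p-\mathbf v_j\mathbf v_j'$, where $\mathbf v_1,\dots,\mathbf v_{a-1}$ is an orthonormal basis of the column space of $N_a$. The product of these factors is $I_p-\sum_{j<a}\mathbf v_j\mathbf v_j'=P_a$.

Given also a center $\boldsymbol\mu=(\boldsymbol\mu_x',\boldsymbol\mu_y')'$, the slope and intercept with $k$ components are
$$\mathcal B=R_k\mathcal A,\qquad \mathcal A=(R_k'\Sigma_xR_k)^{-1}R_k'\Sigma_{xy},\qquad \boldsymbol\beta_0=\boldsymbol\mu_y-\mathcal B'\boldsymbol\mu_x. \tag{3}$$
From now on $\mathcal B$ and $\boldsymbol\beta_0$ denote these $k$-component quantities. Multiplying $\Sigma$ by a positive number changes none of $P_a,\mathbf r_a,\mathbf q_a,\mathcal B,\boldsymbol\beta_0$.

### 2.2 The plug-in approach

Inserting estimators $\hat{\boldsymbol\mu}$ and $\hat\Sigma$ in (2) and (3) yields $\hat{\mathcal B}$ and $\hat{\boldsymbol\beta}_0$. The sample mean and covariance matrix give classical SIMPLS. A standard robust choice is the raw MCD [15]. It takes the mean and a fixed multiple of the covariance matrix of the $h$ observations whose covariance determinant is smallest.

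## 3 Robustness properties

### 3.1 Influence functions

Let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_{\mathbf z}$, where $\Delta_{\mathbf z}$ is the point mass at $\mathbf z$. The influence function $\mathrm{IF}(\mathbf z,T;F)$ of a functional $T$ is the right derivative of $T(F_\epsilon)$ at $\epsilon=0$. We make the following assumptions, all of which are made in [2].

- **(A1)** $F$ is the law of $\boldsymbol\mu+\Sigma^{1/2}\mathbf Z_0$, where $\Sigma$ is positive definite and the law of $\mathbf Z_0$ is orthogonally invariant.
- **(A2)** The scatter functional $\hat\Sigma$ is affine equivariant, $\hat\Sigma(F)=\Sigma$, and $\mathrm{IF}(\mathbf z,\hat\Sigma;F)$ exists for all $\mathbf z$.
- **(A3)** For $a=1,\dots,k$, the singular values $\lambda_{1a}\ge\lambda_{2a}\ge\cdots$ of $P_a\Sigma_{xy}$, padded with zeros, satisfy $\lambda_{1a}>\lambda_{2a}$.

We do not need $p\ge q$. The common sign of $(\mathbf r_a,\mathbf q_a)$ at $F_\epsilon$ is chosen so that $\mathbf r_a(F_\epsilon)'\mathbf r_a(F)\ge0$.

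The following lemma is known [3, 4]. We include its proof in Appendix A.

**Lemma 1.** *Assume (A1) and (A2), and let $d^2(\mathbf z)=(\mathbf z-\boldsymbol\mu)'\Sigma^{-1}(\mathbf z-\boldsymbol\mu)$. There are real functions $\alpha_C$ and $\beta_C$ such that*
$$\mathrm{IF}(\mathbf z,\hat\Sigma;F)=\alpha_C(d(\mathbf z))(\mathbf z-\boldsymbol\mu)(\mathbf z-\boldsymbol\mu)'-\beta_C(d(\mathbf z))\Sigma. \tag{4}$$

Fix $\mathbf z$ and write $\alpha=\alpha_C(d(\mathbf z))$, $\mathbf u=\mathbf x-\boldsymbol\mu_x$ and $\mathbf w=\mathbf y-\boldsymbol\mu_y$. By scale invariance we may run the algorithm on
$$\Sigma_\epsilon=\{1+\epsilon\beta_C(d(\mathbf z))\}\,\hat\Sigma(F_\epsilon),$$
which is positive definite for small $\epsilon$. A dot will denote the right derivative at $0$ along this path. For $P_a,\mathbf r_a,\mathbf q_a$ and $\mathcal B$, this derivative is the influence function. By (4),
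$$\dot\Sigma=\alpha(\mathbf z-\boldsymbol\mu)(\mathbf z-\boldsymbol\mu)',\qquad \dot\Sigma_x=\alpha\mathbf u\mathbf u',\qquad \dot\Sigma_{xy}=\alpha\mathbf u\mathbf w'. \tag{5}$$
Thus $\beta_C$ is removed before any calculation begins.

The influence functions of the weight vectors, and hence $\dot R_k=\mathrm{IF}(\mathbf z,R_k;F)$, are given by Theorem 3 in Appendix A. For the slope we obtain Theorem 1 of [2].

**Theorem 1.** *Under (A1)–(A3), the slope has an influence function. With $R=R_k$ and $G=R'\Sigma_xR$,*
$$\mathrm{IF}(\mathbf z,\hat{\mathcal B};F)=\dot R\mathcal A-RG^{-1}\{\dot R'\Sigma_x\mathcal B+R'\Sigma_x\dot R\mathcal A-\dot R'\Sigma_{xy}\}+\alpha RG^{-1}R'\mathbf u(\mathbf w'-\mathbf u'\mathcal B). \tag{6}$$

**Corollary 1.** *Assume (A1)–(A3), and let $T$ be $\hat{\mathcal B}$, $\mathbf r_a$ or $\mathbf q_a$ with $a\le k$. Then $\mathrm{IF}(\mathbf z,T;F)$ vanishes wherever $\alpha_C(d(\mathbf z))$ does, and it is bounded if $\mathrm{IF}(\mathbf z,\hat\Sigma;F)$ is bounded. For the classical covariance matrix it is unbounded, except that it is zero for $\mathbf r_a$ when $p=1$ and for $\mathbf q_a$ when $q=1$.*

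**Remark 1.** If $\hat{\boldsymbol\mu}(F)=\boldsymbol\mu$ and $\hat{\boldsymbol\mu}$ has an influence function, then (3) gives
$$\mathrm{IF}(\mathbf z,\hat{\boldsymbol\beta}_0;F)=\mathrm{IF}(\mathbf z,\hat{\boldsymbol\mu}_y;F)-\dot{\mathcal B}'\boldsymbol\mu_x-\mathcal B'\,\mathrm{IF}(\mathbf z,\hat{\boldsymbol\mu}_x;F).$$
This is bounded when the influence functions of $\hat{\boldsymbol\mu}$ and $\hat\Sigma$ are.

### 3.2 Breakdown value

The breakdown value $\epsilon^*(T,Z_n)$ is the smallest fraction of a sample $Z_n$ whose replacement can make $T$ unbounded. As usual, a scatter estimator also breaks down if its smallest eigenvalue can be made arbitrarily close to zero.

Suppose that $Z_n$ is in general position, so that no hyperplane contains more than $m$ of its points. For $n/2\le h\le n$ and $h>m$, the raw MCD location and scatter are known [16, 17] to have breakdown value
$$\min(n-h+1,\;h-m)/n. \tag{7}$$
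We use this fact only in part (b) and Remark 2 below.

**Theorem 2.** *Let $\hat\Sigma(Z_n)$ be positive definite.*

*(a) For any number of components,*
$$\epsilon^*((\hat{\mathcal B},\hat{\boldsymbol\beta}_0),Z_n)\ge\min\{\epsilon^*(\hat{\boldsymbol\mu},Z_n),\epsilon^*(\hat\Sigma,Z_n)\}.$$

*(b) For the raw MCD with $(n+m+1)/2\le h\le n$ and $Z_n$ in general position, both sides equal $(n-h+1)/n$. The case $h=n$ is classical SIMPLS.*

**Remark 2.** The equality in Theorem 2 of [2] fails in general. Let $Z_n$ be in general position with $n>2m$. Take the raw MCD with any $h$ for which (7) is at least $2/n$, for instance $h=n-1$. With $S_n$ the sample covariance matrix, define
$$\hat\Sigma^*=m^{-1}\operatorname{tr}(\hat\Sigma^{-1}S_n)\,\hat\Sigma,$$
and put $\hat\Sigma^*=\hat\Sigma$ if $\hat\Sigma$ is singular. This estimator is affine equivariant.

When one observation tends to infinity, the eigenvalues of $\hat\Sigma$ stay in a compact subset of $(0,\infty)$ while $\operatorname{tr}S_n\to\infty$. Hence $\epsilon^*(\hat\Sigma^*,Z_n)=1/n$. But $\hat\Sigma^*$ and $\hat\Sigma$ give the same regression, whose breakdown value is at least $2/n$ by (a).

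## 4 Conclusions

Under (A1)–(A3), the influence functions of all SIMPLS weight vectors and of the slope follow from a rescaling, a $2\times2$ system and the normal equations. The same normal equations bound the slope by the condition number of the scatter matrix. The regression therefore has at least the breakdown value of the location and scatter estimators, and it can have a larger one.

## Appendix A. The weight vectors

**Proof of Lemma 1.** By equivariance we may take $\boldsymbol\mu=\mathbf 0$ and $\Sigma=I_m$. The symmetric matrix $M(\mathbf z)=\mathrm{IF}(\mathbf z,\hat\Sigma;F)$ then satisfies $M(U\mathbf z)=UM(\mathbf z)U'$ for every orthogonal $U$. For a nonzero $\mathbf v\perp\mathbf z$, the reflection along $\mathbf v$ fixes $\mathbf z$. It therefore commutes with $M(\mathbf z)$, so $\mathbf v$ is an eigenvector. Hence $M(\mathbf z)$ is a scalar on $\mathbf z^\perp$, and by symmetry it has the form $\alpha\mathbf z\mathbf z'-\beta I_m$. The relation $M(U\mathbf z)=UM(\mathbf z)U'$ shows that $\alpha$ and $\beta$ depend only on $\|\mathbf z\|$. ∎

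The next identity serves for both the deflation and the slope.

**Lemma 2.** *Let the matrices $N,W,Y$ be right differentiable in $\epsilon$ at $0$, with $N'WN$ invertible there. Put $K=(N'WN)^{-1}N'Y$ and $X=NK$. Then $\dot X$ exists and*
$$\dot X=\dot NK+N(N'WN)^{-1}\{\dot N'(Y-WX)-N'W\dot NK+N'(\dot Y-\dot WX)\}. \tag{8}$$

**Proof.** By Cramer's rule $\dot K$ exists. Differentiating the normal equations $N'(Y-WNK)=0$ shows that $N'WN\dot K$ equals the expression in braces. Now use $\dot X=\dot NK+N\dot K$. ∎

Fix $a\le k$, and write $A=P_a\Sigma_{xy}$ and $\lambda_i=\lambda_{ia}$. Choose orthonormal bases $\mathbf a_1=\mathbf r_a,\mathbf a_2,\dots,\mathbf a_p$ and $\mathbf b_1=\mathbf q_a,\mathbf b_2,\dots,\mathbf b_q$ of singular vectors of $A$. Pad the shorter list with zero vectors, so that $A\mathbf b_i=\lambda_i\mathbf a_i$ and $A'\mathbf a_i=\lambda_i\mathbf b_i$ for all $i\le\max(p,q)$.

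**Theorem 3.** *Under (A1)–(A3), $P_a$, $\mathbf r_a$ and $\mathbf q_a$ have influence functions for $a=1,\dots,k$. We have $\dot P_1=0$ and, for $a>1$,*
$$\dot P_a=-P_a\dot N_aN_a^+-(P_a\dot N_aN_a^+)',\qquad \dot N_a=\dot\Sigma_xR_{a-1}+\Sigma_x\dot R_{a-1}. \tag{9}$$
*With $D=P_a\dot\Sigma_{xy}+\dot P_a\Sigma_{xy}$ and $\dot\Sigma$ as in (5),*
$$\dot{\mathbf r}_a=\sum_{i=2}^p\frac{\lambda_1\mathbf a_i'D\mathbf q_a+\lambda_i\mathbf r_a'D\mathbf b_i}{\lambda_1^2-\lambda_i^2}\,\mathbf a_i,\qquad \dot{\mathbf q}_a=\sum_{i=2}^q\frac{\lambda_i\mathbf a_i'D\mathbf q_a+\lambda_1\mathbf r_a'D\mathbf b_i}{\lambda_1^2-\lambda_i^2}\,\mathbf b_i. \tag{10}$$

**Proof.** We use induction on $a$. If $a>1$, then $\dot R_{a-1}$ exists, and Lemma 2 with $N=N_a$ and $W=Y=I_p$ gives (9). So for every $a$ the contaminated deflated matrix is $A+E$, with $E=\epsilon D+o(\epsilon)$.

Let $(\mathbf r_\epsilon,\mathbf q_\epsilon)$ be the contaminated weight vectors and $\lambda_\epsilon=\|A+E\|$, so that $\lambda_\epsilon\to\lambda_1$. Put $s_i=\mathbf a_i'\mathbf r_\epsilon$ and $t_i=\mathbf b_i'\mathbf q_\epsilon$. Multiplying $(A+E)\mathbf q_\epsilon=\lambda_\epsilon\mathbf r_\epsilon$ by $\mathbf a_i'$, and $(A+E)'\mathbf r_\epsilon=\lambda_\epsilon\mathbf q_\epsilon$ by $\mathbf b_i'$, gives the exact equations
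$$\begin{aligned}\lambda_\epsilon s_i-\lambda_it_i&=\mathbf a_i'E\mathbf q_\epsilon,\\ -\lambda_is_i+\lambda_\epsilon t_i&=\mathbf r_\epsilon'E\mathbf b_i.\end{aligned} \tag{11}$$
For $i\ge2$ the determinant $\lambda_\epsilon^2-\lambda_i^2$ has a positive limit by (A3), so $s_i$ and $t_i$ are $O(\epsilon)$. Since both vectors have unit length, $|s_1|$ and $|t_1|$ are $1+O(\epsilon^2)$. Moreover $s_1\ge0$ by convention, and then (11) with $i=1$ gives $t_1>0$ for small $\epsilon$.

Hence $\mathbf r_\epsilon\to\mathbf r_a$ and $\mathbf q_\epsilon\to\mathbf q_a$, and the first coordinates have derivative zero. For $i\ge2$, solve (11), divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives (10). ∎

It remains to write (10) in the notation of [2]. Put $\xi_i=\mathbf u'\mathbf a_i$, $\varphi_i=\mathbf w'\mathbf b_i$ and $V=-\dot P_a$. Thus $V$ is the influence function of $\sum_{j<a}\mathbf v_j\mathbf v_j'$, which is called $\mathrm{IF}v(a-1)$ in [2].

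**Corollary 2.** *Under (A1)–(A3),*
$$\dot{\mathbf r}_a=\sum_{i=2}^p\frac{\alpha(\lambda_1\xi_i\varphi_1+\lambda_i\xi_1\varphi_i)-\lambda_1\mathbf a_i'V\Sigma_{xy}\mathbf q_a-\lambda_i\mathbf r_a'V\Sigma_{xy}\mathbf b_i}{\lambda_1^2-\lambda_i^2}\,\mathbf a_i-\frac{\alpha\varphi_1}{\lambda_1}(I_p-P_a)\mathbf u, \tag{12}$$
$$\dot{\mathbf q}_a=\sum_{i=2}^q\frac{\alpha(\lambda_i\xi_i\varphi_1+\lambda_1\xi_1\varphi_i)-\mathbf b_i'\Sigma_{yx}V\Sigma_{xy}\mathbf q_a}{\lambda_1^2-\lambda_i^2}\,\mathbf b_i. \tag{13}$$

**Proof.** Insert $D=\alpha\mathbf u\mathbf w'-V\Sigma_{xy}-\alpha(I_p-P_a)\mathbf u\mathbf w'$ in (10). Since $(I_p-P_a)\mathbf a_i=\mathbf 0$ whenever $\lambda_i>0$, the third term contributes only where $\lambda_i=0$. It therefore adds nothing to $\dot{\mathbf q}_a$, and it adds the last term of (12) to $\dot{\mathbf r}_a$. For (13), use also $\lambda_i\mathbf a_i=P_a\Sigma_{xy}\mathbf b_i$ and $P_aV+VP_a=V$, which follows from $P_a^2=P_a$. They give
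$$\lambda_i\mathbf a_i'V\Sigma_{xy}\mathbf q_a+\lambda_1\mathbf r_a'V\Sigma_{xy}\mathbf b_i=\mathbf b_i'\Sigma_{yx}V\Sigma_{xy}\mathbf q_a.\qquad∎$$

**Remark 3.** For $p\ge q$, splitting the sum in (12) at $i=q$ gives formula (17) of [2]. Formula (13) is (18) of [2], where $\xi_{11}$ is a misprint for $\xi_{1a}$. Together they form Theorem 4 of [2]. Its Theorem 3 is the case $a=1$, where $V=0$, and its two corollaries are the case $q=1$.

## Appendix B. The regression estimates

**Proof of Theorem 1.** By Theorem 3, $\dot R_k$ exists. Apply Lemma 2 with $(N,W,Y)=(R_k,\Sigma_x,\Sigma_{xy})$. By (5), $\dot Y-\dot WX=\alpha\mathbf u(\mathbf w'-\mathbf u'\mathcal B)$, so (8) is (6). ∎

**Proof of Corollary 1.** The derivations of (8)–(10) apply to any right differentiable path of symmetric matrices starting at $\Sigma$. By induction they give $\dot T=L(\dot\Sigma)$, where $L$ is a linear map determined by $\Sigma$. Therefore
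$$\mathrm{IF}(\mathbf z,T;F)=\alpha\,L\big((\mathbf z-\boldsymbol\mu)(\mathbf z-\boldsymbol\mu)'\big)=L\big(\mathrm{IF}(\mathbf z,\hat\Sigma;F)\big),$$
where the second equality uses the path $\hat\Sigma(F_\epsilon)$ itself. This proves the first two claims.

For the classical covariance matrix $\alpha=1$, so the influence function is homogeneous quadratic in $\mathbf z-\boldsymbol\mu$. The matrices $\mathbf v\mathbf v'$ span the symmetric matrices, so it is unbounded unless $L=0$. Rotating $\mathbf x$ rotates $\mathbf r_a$, and rotating $\mathbf y$ rotates $\mathbf q_a$. Hence $L\ne0$ for these vectors when $p\ge2$ and $q\ge2$ respectively, while in dimension one the corresponding sum in (10) is empty. Finally, multiplying $\mathbf y$ by $1+\epsilon$ multiplies $\mathcal B$ by $1+\epsilon$, and $\mathcal B\ne0$ because $\mathbf r_1'\Sigma_x\mathcal B=\lambda_{11}\mathbf q_1'$. So $L\ne0$ for the slope. ∎

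**Proof of Theorem 2.** (a) Let $\Sigma$ be any positive definite matrix, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Whatever the weight vectors are, (3) gives $\mathcal B'\Sigma_x\mathcal B=\mathcal B'\Sigma_{xy}$. For a unit vector $\mathbf v$,
$$\lambda_{\min}\|\mathcal B\mathbf v\|^2\le(\mathcal B\mathbf v)'\Sigma_x\mathcal B\mathbf v=(\mathcal B\mathbf v)'\Sigma_{xy}\mathbf v\le\lambda_{\max}\|\mathcal B\mathbf v\|.$$
Thus $\|\mathcal B\|\le\lambda_{\max}/\lambda_{\min}$ and $\|\boldsymbol\beta_0\|\le(1+\lambda_{\max}/\lambda_{\min})\|\boldsymbol\mu\|$. If neither $\hat{\boldsymbol\mu}$ nor $\hat\Sigma$ breaks down, these bounds are uniformly bounded over all contaminated samples.

(b) By (7) and (a), the breakdown value is at least $(n-h+1)/n$. Add $t$ to the first response of $n-h+1$ observations, and let $t\to\infty$. The regressors are unchanged, so $\hat{\boldsymbol\mu}_x$ stays bounded. Also $\hat\Sigma_x$ stays positive definite by general position, so (3) remains defined. Every $h$-subset contains an altered observation, so $\|\hat{\boldsymbol\mu}_y\|\to\infty$. Since $\hat{\boldsymbol\mu}_y=\hat{\boldsymbol\beta}_0+\hat{\mathcal B}'\hat{\boldsymbol\mu}_x$, the pair $(\hat{\mathcal B},\hat{\boldsymbol\beta}_0)$ is unbounded. ∎
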